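# A Short Convergence Proof for Price-Based Resource Allocation in Overlay Multicast

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Xue and Nahrstedt allocate streaming rates in an overlay multicast tree by pricing both link capacity and data relay. Their main result concerns strongly concave utilities on bounded intervals, bounded delays and update gaps, and a small step size. It states that every limit point of their algorithm, synchronous or asynchronous, is primal-dual optimal. We give one short proof for both settings. We join successive prices by line segments, so that the current step becomes one more source of delay. We then count the pairs of price changes that reach the same flow at nearly the same time. The proof needs no descent lemma, no derivative of the dual function, no matrix norm and no strong duality, and it gives an explicit asynchronous step size. We also show that the synchronous step size bound printed in the original is false in general, because absolute values are missing. We prove the corrected bound, and identify the networks on which the printed one holds for all utilities and capacities.

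## I. Introduction

### A. Motivation

In overlay multicast, a host forwards the stream that it receives. The rate of a flow is therefore limited by its parent flow as well as by the links on its path. Cui, Xue and Nahrstedt [1] attach a price to each of these constraints. A price rises when its constraint is violated, and each flow picks the rate that is best at the prices it has heard. Theorems 1 and 2 of [1] assert that the limit points of this process are optimal, first with synchronized updates and then with stale information and independent clocks.

The algorithm takes a few lines to describe, but its analysis takes six lemmas and several pages. Our aim is a proof about as short as the algorithm.

### B. Challenges

A price update can be in error for two reasons. The rates it sees were computed from old prices, and the prices move further during the update itself. The proofs in [1], [2], [3], [4] treat these two errors with different tools. For the second, they differentiate the dual function, bound the Lipschitz constant of its gradient, and apply a descent lemma or Taylor's theorem. For the first, they estimate the distance between that gradient and the direction actually used.

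Overlay multicast adds a further difficulty. A relay price is a cost to the child and an income to the parent, so the constraint matrix has entries of both signs. The norm estimate in [1] lets these entries cancel, which is not legitimate.

### C. Contributions

Our main contribution is a proof in which a single inequality covers both errors. Along the segment between successive price vectors, the part of the step already taken is just another price change that the update has not seen. The total error is then half of a symmetric sum over pairs of price changes, and the step size bound comes from counting the partners of one change. The synchronous theorem is the case of zero delay. The whole proof is Appendix A, and it quotes no lemma.

Under the assumptions of [1], we obtain the following results.

1. Theorem 2 of [1] holds as stated, with an explicit step size.
2. Theorem 1 of [1] holds once the entries of the constraint matrix are replaced by their absolute values in its constants. Without this correction it is false. We also prove the printed version on every network where it is true for all utilities and capacities.
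3. For the same step sizes, the rates converge to the optimum whenever the problem is feasible.

Sec. II fixes the model. Sec. III and Sec. IV state the synchronous and asynchronous results. Sec. V compares our proof with earlier ones, and Sec. VI concludes. Proofs are in the appendices.

## II. Network Model

A multicast tree consists of a finite set of unicast flows. Flow $f$ has rate $x_f$ and crosses at least one physical link. We disregard unused links. There are two kinds of constraints.

- For each link $l$, the rates of the flows crossing $l$ sum to at most its capacity $c_l$.
- For each flow $f$ with a parent flow $f^p$, we require $x_f-x_{f^p}\le 0$.

We index all constraints by $i$ or $j$ and write them together as

$$Cx\le b,\qquad C_{if}\in\{-1,0,1\}. \tag{1}$$

Thus $C$ stacks the matrix $A$ of [1] on the nonzero rows of its matrix $B$. We write $i\sim f$ when $C_{if}\ne0$. Tab. I lists the notation.

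| Notation | Definition |
|---|---|
| $I=\prod_f I_f$ | Product of the rate intervals $I_f=[m_f,M_f]$ |
| $\mu_i\ge 0$ | Price of constraint $i$ (link price or relay price) |
| $\lambda_f=\sum_i C_{if}\mu_i$ | Total price of $f$ (network price plus data price) |
| $Y$ | Largest number of constraints $i\sim f$ for one flow $f$ |
| $Z$ | Largest number of flows $f\sim i$ for one constraint $i$ |
| $\gamma$ | Step size |
| $[a]^+$ | $\max\{a,0\}$ |

*TABLE I. Notation*

## III. Optimal Resource Allocation

### A. Problem Formulation

We keep the assumptions of [1].

- **A1.** Each utility $U_f$ is increasing, strictly concave and twice continuously differentiable on the compact interval $I_f$.
- **A2.** On $I_f$ we have $-U_f''\ge1/\kappa_f>0$. We put $\kappa=\max_f\kappa_f$.
- **A3.** The aggregate utility is $U(x)=\sum_fU_f(x_f)$.

The allocation problem is

$$\mathbf P:\quad \text{maximize } U(x)\quad\text{subject to } Cx\le b,\ x\in I. \tag{2}$$

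### B. Dual Problem

The dual problem $\mathbf D$ is to minimize, over $\mu\ge0$, the function

$$D(\mu)=\max_{x\in I}\ \{U(x)-\mu^T(Cx-b)\}. \tag{3}$$

Directly from (3), $U(x)\le D(\mu)$ for every feasible $x$ and every $\mu\ge0$. A pair $(x^*,\mu^*)$ is *primal-dual optimal* if $x^*$ solves $\mathbf P$ and $\mu^*$ solves $\mathbf D$.

The maximum in (3) is attained at $x_f=X_f(\lambda_f)$, where the *demand* $X_f(z)$ maximizes $U_f(x_f)-zx_f$ over $I_f$. To compute it, clip $z$ to $[U_f'(M_f),U_f'(m_f)]$ and apply the inverse of $U_f'$. By **A2**,

$$|X_f(z)-X_f(z')|\le\kappa|z-z'|\qquad\text{for all real } z,z'. \tag{4}$$

### C. Algorithm

The synchronous algorithm, Eq. (15), (21) and (22) of [1], is

$$x_f(t)=X_f(\lambda_f(t)),\qquad \mu(t+1)=[\mu(t)+\gamma(Cx(t)-b)]^+. \tag{5}$$

**Theorem 1:** Assume **A1**–**A3** and $0<\gamma<2/(\kappa YZ)$. For any $\mu(0)\ge0$, every limit point of the sequence $(x(t),\mu(t))$ generated by (5) is primal-dual optimal.

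The proof is in Appendix A. Read literally, Tab. III of [1] differs from (5) in that it uses $x_f(t)=X_f(\lambda_f(t-1))$. Appendix A covers this variant too, for $0<\gamma<2/(3\kappa YZ)$.

### D. Example

In place of $Y$ and $Z$, Theorem 1 of [1] uses the signed sums

$$\bar Y=\max_f\sum_iC_{if},\qquad \bar Z=\max_i\sum_fC_{if}.$$

The following example shows that this statement is false.

Connect the server to a router by a chain of four links. Attach nine hosts to the router, each by its own access link. The server feeds three of the hosts, and each of these feeds two more. All capacities are $15$, and all utilities are $8x-x^2/2$, so $\kappa=1$. The rate interval is $[2,8]$ for the three upper flows and $[1,2]$ for the six lower flows.

An upper flow has five links and two children, and a lower flow has two links and a parent. Hence $\bar Y=\bar Z=3$, and [1] permits any $\gamma<2/9$.

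Take $\gamma=1/6$ and $\mu(0)=0$. The access and relay constraints can never be violated, so their prices stay zero. The four chain links have a common price $a(t)$. While $0\le a(t)\le 3/2$, each upper flow has rate $8-4a(t)$, and

$$a(t+1)=\Big[a(t)+\tfrac16\big(3(8-4a(t))-15\big)\Big]^+=\tfrac32-a(t).$$

The upper rates therefore alternate between $8$ and $2$, and one limit point puts a load of $24$ on links of capacity $15$. The literal variant of Tab. III also fails: started at rate $8$, its upper rates repeat the cycle $8,8,2,2,2$.

The next statement says when the printed bound can be kept. Here $\|C\|$ is the spectral norm.

**Proposition 1:** Fix the tree, the routes and $\kappa$. Under **A1**–**A3**, the conclusion of Theorem 1 holds for $0<\gamma<2/(\kappa\|C\|^2)$. At $\gamma=2/(\kappa\|C\|^2)$ it fails for some utilities, capacities and initial prices. Hence the printed bound for (5) is valid for all utilities and capacities if and only if $\|C\|^2\le\bar Y\bar Z$.

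The proof is in Appendix B.

## IV. Distributed Asynchronous Algorithm

### A. Asynchronous Model

Price $i$ is updated at the times in a set $\mathcal T_i$, and rate $f$ at the times in a set $\mathcal T_f$. At other times they keep their values. An *average* means a convex combination, with weights that may be chosen afresh at each use.

- **A4.** There is a positive integer $T$ such that each set $\mathcal T_i$ and $\mathcal T_f$ is infinite with gaps at most $T$. At time $t$, the estimate $\hat x_{if}(t)$ held by constraint $i$ is an average of $x_f(t-T),\dots,x_f(t)$. The estimate $\hat\mu_{if}(t)$ held by flow $f$ is an average of $\mu_i(t-T),\dots,\mu_i(t)$.

Values at negative times are arbitrary.

### B. Algorithm

The updates are

$$\mu_i(t+1)=[\mu_i(t)+\gamma g_i(t)]^+,\qquad g_i(t)=\sum_fC_{if}\hat x_{if}(t)-b_i\qquad(t\in\mathcal T_i), \tag{6}$$

$$x_f(t+1)=X_f\Big(\sum_iC_{if}\hat\mu_{if}(t)\Big)\qquad(t\in\mathcal T_f). \tag{7}$$

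These include Eq. (23)–(29) of [1], where Eq. (25) is read as averaging the parent's rates, as the text there specifies. In [1] a flow knows its own rate and relay price exactly, which is one choice of the weights.

**Theorem 2:** Assume **A1**–**A4** and

$$0<\gamma<\frac{2}{(6T+1)\kappa YZ}.$$

For any $x(0)\in I$ and $\mu(0)\ge0$, every limit point of the sequence $(x(t),\mu(t))$ generated by (6) and (7) is primal-dual optimal.

The proof is in Appendix A. Like their counterparts in [1], Theorems 1 and 2 do not assert that a limit point exists. The following complement, proved in Appendix B, addresses this.

**Proposition 2:** Under the hypotheses of either theorem, if $\mathbf P$ is feasible, then $x(t)$ converges to its unique solution. If $Cz<b$ for some $z\in I$, then the prices are also bounded, so limit points exist.

## V. Related Work

Low and Lapsley [2] introduced the price algorithm for unicast, and the proofs in [1] follow theirs. Both rest on the analysis of partially asynchronous gradient projection by Bertsekas and Tsitsiklis [5, Sec. 7.5]. We keep the outline of that analysis: a potential pays for the squared steps, so the steps vanish and limit points are optimal. Our inequality (10) is their projection inequality in one dimension.

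The closest work, and the shortest earlier proof we know for independently updated prices, is by Bianchi, Ananduta and Grammatico [3]. They treat a wider class of convex problems, with local step sizes, under a Slater condition. Their step size condition has the same form as ours. The threefold delay bound and the use of $2ab\le a^2+b^2$ on products of steps also appear there. Their proof tracks nested delay indices. It invokes the envelope theorem, a weighted descent lemma from earlier work, strong duality, and coercivity of the dual. Su et al. [4] obtain a bound of the same form when one coordinator updates all prices, using a Taylor expansion of the dual.

For the problem of [1], our proof dispenses with these tools. The potential is defined by an integral, so its derivative is immediate. One estimate, (11), replaces both the descent lemma and the delay lemmas, and one count replaces the norm bounds. Until the closing optimality check, the only property of the utilities that we use is (4).

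Several ingredients have their own history. Integral potentials for price dynamics appear in Kelly, Maulloo and Tan [6]. Sun, Hannah and Yin [7] obtain the factor $2/(2\tau+1)$ for coordinate descent with delay $\tau$. They motivate it by a continuous-time model, but prove the discrete result with the descent lemma. Counting overlapping updates is familiar from Hogwild! [8], and our count is Schur's test written out.

The synchronous iteration is Uzawa's method, and the sufficient condition in Proposition 1 is classical [9, Sec. 9.4]. Its classical proof is also short, but it starts from the existence of a saddle point and does not treat delays. Primal convergence without a Slater condition, as in Proposition 2, is known for other dual ascent methods with linear constraints [10].

## VI. Concluding Remarks

Both convergence theorems for overlay multicast pricing follow from one observation: an update is in error only through price changes that it has not yet seen, including the current ones. Counting these changes gives the asynchronous theorem of [1] with an explicit step size, and the synchronous theorem with corrected constants. We do not claim that the asynchronous step size is the largest possible, nor do we prove that the price sequence itself converges.

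## References

[1] Y. Cui, Y. Xue and K. Nahrstedt, "Optimal resource allocation in overlay multicast," full-length manuscript with appendices, University of Illinois at Urbana-Champaign. A conference version appeared in 2003. Our numbering and our correction refer to the full-length manuscript.

[2] S. Low and D. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, 1999.

[3] M. Bianchi, W. Ananduta and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372, 2021.

[4] Y. Su, Z. Wang, M. Cao, M. Jia and F. Liu, "Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness," arXiv:2103.02784, 2021.

[5] D. Bertsekas and J. Tsitsiklis, *Parallel and Distributed Computation*, Prentice-Hall, 1989.

[6] F. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, 1998.

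[7] T. Sun, R. Hannah and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[8] F. Niu, B. Recht, C. Ré and S. Wright, "Hogwild!: A lock-free approach to parallelizing stochastic gradient descent," in *NIPS*, 2011.

[9] P. Ciarlet, *Introduction to Numerical Linear Algebra and Optimisation*, Cambridge University Press, 1989.

[10] P. Tseng, "Dual ascent methods for problems with strictly convex costs and linear constraints: A unified approach," *SIAM Journal on Control and Optimization*, vol. 28, no. 1, 1990.

## Appendix A: Proof of Theorems 1 and 2

The synchronous price update is (6) with $\hat x_{if}=x_f$ and update gaps $T=1$. In every case, there are $\tau$ and $t_0\ge\tau$ such that for $t\ge t_0$,

$$x_f(t)\text{ and }\hat x_{if}(t)\text{ are averages of demands computed from averages of prices at times } t-\tau,\dots,t. \tag{8}$$

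For (5) we take $\tau=0$, and for its literal variant $\tau=1$. For (6) and (7) we take $\tau=3T$: an estimate uses rates at most $T$ old, each was set at most $T$ earlier, and each used prices at most $T$ older still. It thus suffices to prove the conclusion when

$$\varepsilon:=\frac1\gamma-\frac{(2\tau+1)\kappa YZ}{2}>0.$$

Let $\pi(t)=\mu(t+1)-\mu(t)$. By (6),

$$\pi_i(t)=\max\{\gamma g_i(t),\,-\mu_i(t)\}\qquad(t\in\mathcal T_i). \tag{9}$$

So either $\pi_i(t)=\gamma g_i(t)$ or $\gamma g_i(t)\le\pi_i(t)\le0$. In both cases

$$\pi_i(t)g_i(t)\ge\pi_i(t)^2/\gamma. \tag{10}$$

Defining $g_i(t)$ by the same formula for $t\notin\mathcal T_i$, we have (10) at those times too, since both sides vanish.

**Step 1: The error.** For $0\le\theta\le1$, put $\mu(t+\theta)=\mu(t)+\theta\pi(t)$, with total prices $\lambda_f(t+\theta)$. Let $p_f(t)=\sum_{j\sim f}|\pi_j(t)|$.

Each of $\mu_j(t-\tau),\dots,\mu_j(t)$ is within $\theta|\pi_j(t)|+\sum_{s=t-\tau}^{t-1}|\pi_j(s)|$ of $\mu_j(t+\theta)$, and averaging preserves such a bound. Add over $j\sim f$, apply (4), and average again. By (8), for $t\ge t_0$ and for $y=x_f(t)$ or $y=\hat x_{if}(t)$,

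$$|y-X_f(\lambda_f(t+\theta))|\le\kappa\Big(\theta p_f(t)+\sum_{s=t-\tau}^{t-1}p_f(s)\Big). \tag{11}$$

**Step 2: The count.** Define

$$V(\mu)=b^T\mu-\sum_f\int_0^{\lambda_f}X_f(z)\,dz.$$

Integrate along the segment from $\mu(t)$ to $\mu(t+1)$. Then replace each demand by $\hat x_{if}(t)$, using (11), and apply (10). For $t\ge t_0$ this gives

$$
\begin{aligned}
V(\mu(t))-V(\mu(t+1))&=\int_0^1\sum_i\pi_i(t)\Big(\sum_fC_{if}X_f(\lambda_f(t+\theta))-b_i\Big)d\theta\\
&\ge\frac{\|\pi(t)\|^2}{\gamma}-\kappa\sum_fp_f(t)\Big(\frac{p_f(t)}2+\sum_{s=t-\tau}^{t-1}p_f(s)\Big).
\end{aligned}
\tag{12}
$$

Sum over $t_0\le t<N$. The subtracted terms contain each pair $s<t$ at most once, and each pair $s=t$ with weight $1/2$. Their total is therefore at most

$$\frac\kappa2\sum|\pi_i(t)|\,|\pi_j(s)|,$$

where the sum runs over all $(i,t,f,j,s)$ with $i\sim f$, $j\sim f$, $|s-t|\le\tau$ and $0\le s,t<N$.

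This index set is symmetric under exchanging $(i,t)$ with $(j,s)$. By $2ab\le a^2+b^2$, the sum does not decrease if each term is replaced by $\pi_i(t)^2$. Given $(i,t)$, there are at most $Z$ choices of $f$, then $Y$ choices of $j$, and $2\tau+1$ choices of $s$. Hence, for all $N\ge t_0$,

$$\varepsilon\sum_{t<N}\|\pi(t)\|^2\le K-V(\mu(N)), \tag{13}$$

where $K=V(\mu(t_0))+\gamma^{-1}\sum_{t<t_0}\|\pi(t)\|^2$ does not depend on $N$.

**Step 3: The limit.** Suppose $(x(t_k),\mu(t_k))\to(x^*,\mu^*)$. The right side of (13) is bounded along $N=t_k$, so $\pi(t)\to0$. Then (11) with $\theta=0$ shows that $x_f^*=X_f(\lambda_f^*)$, so $x^*$ attains the maximum in $D(\mu^*)$.

Fix $i$, and let $u_k$ be the last update time of price $i$ before $t_k$. Since $t_k-u_k\le T$ and $\pi(t)\to0$, we have $\lambda_f(u_k)-\lambda_f(t_k)\to0$. By (4) and (11), $\hat x_{if}(u_k)-x_f(t_k)\to0$, and so $g_i(u_k)\to(Cx^*-b)_i$.

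By (9) and $\pi_i(u_k)\to0$, this limit cannot be positive. If it is negative, the maximum in (9) is eventually its second term, which means $\mu_i(t_k)=\mu_i(u_k+1)=0$. Therefore

$$Cx^*\le b,\qquad \mu(t_k)^T(Cx^*-b)=0\quad\text{for all large }k. \tag{14}$$

It follows that $x^*$ is feasible and $D(\mu^*)=U(x^*)-\mu^{*T}(Cx^*-b)=U(x^*)$. Since $U(x)\le D(\mu)$ for all feasible $x$ and all $\mu\ge0$, both $x^*$ and $\mu^*$ are optimal. ∎

## Appendix B: Proof of Propositions 1 and 2

Nothing in this appendix is needed for Theorems 1 and 2.

*Proof of Proposition 1:* In (5), all constraints see the same rate $X_f(\lambda_f(t))$. The error made in passing to the second line of (12) is thus

$$\int_0^1\sum_f(C^T\pi(t))_f\,\big(X_f(\lambda_f(t+\theta))-X_f(\lambda_f(t))\big)\,d\theta.$$

By (4), its absolute value is at most $\frac\kappa2\|C^T\pi(t)\|^2\le\frac\kappa2\|C\|^2\|\pi(t)\|^2$. So (13) holds with $\varepsilon=1/\gamma-\kappa\|C\|^2/2$, and Step 3 is unchanged.

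For the failure at $\gamma=2/(\kappa\|C\|^2)$, choose the capacities so that $C\mathbf 1=b$, where $\mathbf 1$ is the all-ones vector. Let $\mu^\circ$ have relay prices $1$, and positive link prices so large that every $\lambda_f^\circ\ge1/\kappa$. Take

$$U_f(x)=\lambda_f^\circ x-\frac{(x-1)^2}{2\kappa}\quad\text{on } I_f=[\tfrac12,\tfrac32].$$

These utilities satisfy **A1** and **A2**. For small $v$, the rates at price $\mu^\circ+v$ are $\mathbf 1-\kappa C^Tv$, and (5) maps $\mu^\circ+v$ to $\mu^\circ+v-\gamma\kappa CC^Tv$.

Let $v$ be a small eigenvector of $CC^T$ with eigenvalue $\|C\|^2$. Starting from $\mu^\circ+v$, the prices alternate between $\mu^\circ\pm v$, and the rates alternate between two distinct vectors. These cannot both be optimal, because $U$ is strictly concave. ∎

*Proof of Proposition 2:* Let $\phi_f(z)=\max_{x\in I_f}\{U_f(x)-zx\}$. Comparing maximizers gives

$$-hX_f(z)\le\phi_f(z+h)-\phi_f(z)\le-hX_f(z+h).$$

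Hence $\phi_f'=-X_f$, and so $V=D-D(0)$. If $\mathbf P$ is feasible, then $V$ is bounded below on $\mu\ge0$, and (13) gives $\pi(t)\to0$.

Let $x(t_k)\to x^*$ be any convergent subsequence of the rates. The derivation of (14) used only this convergence and $\pi(t)\to0$, so (14) holds. By (11), the vectors $y^k$ with $y_f^k=X_f(\lambda_f(t_k))$ also tend to $x^*$.

Let $z$ be feasible, and put $d=(z-x^*)/2$. For each $f$, either $d_f=0$ or $x_f^*+d_f$ is interior to $I_f$. Thus $y^k+d\in I$ for large $k$. Since $y^k$ attains the maximum in $D(\mu(t_k))$, (14) gives

$$U(y^k+d)-U(y^k)\le\mu(t_k)^TCd=\tfrac12\mu(t_k)^T(Cz-b)\le0.$$

In the limit, $U((x^*+z)/2)\le U(x^*)$, and concavity yields $U(z)\le U(x^*)$. So every limit point of $x(t)$ is the unique solution of $\mathbf P$. As $I$ is compact, $x(t)$ converges to that solution.

Finally, suppose $z\in I$ and $Cz<b$. By (3) and (13), for $N\ge t_0$,

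$$U(z)+\mu(N)^T(b-Cz)\le D(\mu(N))\le K+D(0).$$

Every entry of $b-Cz$ is positive, so the prices are bounded. ∎
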